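# Energy-Risk Tradeoffs for Distributed Gaussian Classification When Rates Adapt to the Margin of Each Data Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much energy $M$ distributed sensors need for classification when the fusion center can use feedback to keep refining the data point at hand. We consider two Gaussian classes with known parameters, conditionally independent sensors, and a fixed total Fisher score. Feedback and shared randomness are free, and a sensor's energy is linear or exponential in its average rate. For arbitrary Fisher scores and every excess Bayes risk $0\le\epsilon\le1/e$, we find the minimum energy within $O(1)$ bits per sensor (linear model) and within a constant factor (exponential model). When the scores are within a constant factor of one another, $M\to\infty$ and $\epsilon\to0$, we find it within $o(1)$ bits per sensor and a factor $1+o(1)$, respectively. For such scores the linear-model energy is $\frac M2\log_2\min\{M,\ln(1/\epsilon)\}+O(M)$, against at least $\frac M2\log_2(1/\epsilon)-O(M)$ without feedback. The excess risk thus falls doubly exponentially in the bits per sensor, until the Bayes decision is reproduced exactly. The asymptotically optimal strategy uses log-gamma quantization noise. The converse covers all interactive block protocols, and rests on an inequality relating the sign of a sum to the entropies of its terms.**

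***Index Terms*—Energy-constrained classification, distributed sensing, feedback, rate allocation, interactive function computation.**

## I. Introduction

Sensors that share an energy budget should not all report at the same resolution. Motivated by brain-computer interfaces with thousands of electrodes, Mahzoon, Li, Li, and Grover [1] allocate bits according to each sensor's relevance to a linear classifier, measured by its Fisher score. They consider energy that is linear or exponential in the rate, and obtain an achievable tradeoff between energy and classification risk.

Their system has two ingredients that it does not combine. The fusion center has a feedback link, on which it announces rates. It also monitors the *margin*, the distance of the decision variable from its threshold, to decide when to retrain. Yet all data points in a block receive the same resolution, although one with a large margin could be classified from a coarse description.

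What is the energy-risk tradeoff if the feedback link may be used *within* a data point? We study this question for known parameters, conditionally independent sensors, and a fixed total Fisher score, so that the Bayes risk does not vary with $M$. Let $F_i$ be the score of sensor $i$, and let $\epsilon\le1/e$ be the allowed excess over the Bayes risk. We provide the following results:

(i) A lower bound on every weighted sum of the rates, for any blocklength and any amount of feedback (Theorem 1).

(ii) A scalar algorithm that meets the bound within a constant number of bits per sensor, for arbitrary scores (Theorem 2). In the linear model, the minimum energy is given within $O(M)$ by reverse waterfilling on the scores, at level $1/(M\min\{M,\ln(1/\epsilon)\})$.

(iii) A block algorithm that meets the bound within $o(1)$ bits per sensor, when the scores are within a constant factor of one another, $M\to\infty$ and $\epsilon\to0$ (Theorem 3). Its noise passes from Gaussian to one-sided exponential as $\ln(1/\epsilon)/M$ grows. Correspondingly, the energy shares in the exponential model pass from $F_i^{1/3}$ to $F_i^{1/4}$.

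The closest earlier work is that of Vaishampayan [2], who classifies independent uniform inputs by the sign of their sum, with zero error. His nodes send successive binary digits until the sign is certain. With the threshold at the mean, this takes $\frac12\log_2M+O(1)$ rounds on average. His lower bound on the sum rate is $M$ bits, and he leaves the logarithmic gap open. Our scalar algorithm builds on his protocol, and we go beyond [2] in three ways:

- Our converse closes that gap (Remark 1).
- We treat the whole range between a constant error and zero error.
- We obtain the sharp additive constant for our model, and the allocation among unequal sensors.

Quantizers for distributed classification and computation are designed in [3], [4]. Ma and Ishwar [5] characterize two-terminal interactive computation through auxiliary variables. Tay [6] shows that feedback does not improve error exponents in several detection architectures. Those exponents describe a Bayes risk that vanishes with $M$, whereas ours is fixed. The majority of random bits is studied in the streaming model in [7] and for two parties in [8].

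Our proofs borrow the product structure of transcripts from information complexity [9], the use of monotone transport to compare entropies from Rioul [10], and exact channel simulation from Li and El Gamal [11].

Section II states the problem. Section III gives the bound and the algorithms, Section IV evaluates the limiting tradeoff, and Section V discusses limitations. The longer proofs are in the appendices.

## II. Notation and Problem Statement

The class $Y$ equals $-1$ or $+1$ with probabilities $p_1,p_2>0$. Given $Y$, the observations $X_i\sim\mathcal N(Y\mu_i,\sigma_i^2)$, $i=1,\dots,M$, are independent, and $\mu_i\neq0$. Data points are iid over time. Put
$$F_i=\frac{4\mu_i^2}{\sigma_i^2},\qquad F=\sum_iF_i,\qquad \nu=\ln\frac{p_1}{p_2},\qquad L_i=\frac{2\mu_i}{\sigma_i^2}X_i-\frac\nu M.$$
Given $Y$, we have $L_i\sim\mathcal N(YF_i/2-\nu/M,\,F_i)$. The sum $L=\sum_iL_i$ is the posterior log-odds, and the Bayes decision is $\operatorname{sgn}L$. A decision $\widehat Y$ based on the observations has excess risk
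$$\mathbb E\big[\tanh(|L|/2)\,\mathbf 1\{\widehat YL<0\}\big].\tag{1}$$
This is at most its probability of disagreeing with the Bayes decision. The geometric mean of the margin,
$$\gamma=\exp(\mathbb E\ln|L|),$$
depends only on $F$ and $p_1$.

Throughout, $0\le\epsilon\le1/e$ and
$$J=\ln(1/\epsilon)\in[1,\infty],\qquad z=\sqrt{\min\{M,J\}}.$$
A positive vector is *$B$-balanced* if the ratio of any two entries is at most $B$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $F$, $p_1$, and on $B$ where balance is assumed. Entropies are in nats, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$.

### A. Protocols and Energy Models

*Definition 1 (Protocol):* A protocol acts on a block of $n$ data points, using shared randomness $\Omega$ independent of the data and classes. At each step, based on $\Omega$ and the answers so far, the fusion center either stops or asks one sensor a yes/no question about that sensor's observations. On stopping, it outputs $n$ decisions. The rate $R_i$, assumed finite, is the expected number of answers from sensor $i$ divided by $n$. We write $r_i=R_i\ln2$. The excess risk is (1) averaged over the block.

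*Definition 2 (Minimum energies):* Following the two models of [1], $E_{lin}(\epsilon)$ and $E_{exp}(\epsilon)$ are the infima of $\sum_iR_i$ and $\sum_i2^{R_i}$ over protocols with excess risk at most $\epsilon$.

### B. Target Rates

With $\psi$ the digamma function, define for $k>0$
$$\kappa(k)=\psi(k+1)-\ln k,\qquad g(k)=k+\ln\Gamma(k+1)-k\psi(k),$$
and let $g(0)=1$, the limiting value. Appendix A verifies that
$$g'(k)=-k\kappa'(k)\in\Big[\frac1{2k+1},\frac1{k+1}\Big],\tag{2}$$
$$\tfrac12\psi'(k+1)\le\ln\Big(1+\frac1{2k}\Big)\le\kappa(k)\le\ln\Big(1+\frac1k\Big),\tag{3}$$
$$\kappa(k)\sim\frac1{2k},\qquad g(k)=\tfrac12\ln(2\pi ek)+o(1)\qquad(k\to\infty).\tag{4}$$
In particular, $g(k)=\ln(1+\sqrt k)+O(1)$ for all $k\ge0$.

*Definition 3 (Target rates):* Let $\alpha$ be a probability vector of weights on the sensors. Terms with $\alpha_i=0$ are omitted. Let $\theta$ solve $\sum_i\kappa(\theta/\alpha_i)=J$, with $\theta=0$ if $\epsilon=0$. Set
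$$k_i=\frac\theta{\alpha_i},\qquad r_i^*=\ln\frac{\sqrt{2\pi eF_i}}{\gamma\,\alpha_i}-g(k_i).\tag{5}$$

Intuitively, $\alpha_i$ is the share of the margin that sensor $i$ may use up through imprecision. Since $\kappa(k)\le1/k$, we always have $\theta\le1/J$.

If $\alpha$ is uniform on $m$ sensors, (3) gives $1+k_i\asymp m/\min\{m,J\}$, so
$$r_i^*=\tfrac12\ln\big(m\min\{m,J\}F_i\big)+O(1).\tag{6}$$
If $\alpha$ and the scores are $B$-balanced, the solution of $\kappa(k)=J/M$ lies between the smallest and largest $k_i$, so
$$1+k_i\asymp M/z^2,\qquad r_i^*=\ln z+O(1).\tag{7}$$

For the exponential model we use the *matched weights*, for which $\alpha_i\propto e^{r_i^*}$. Appendix A constructs them and shows that they are $B$-balanced whenever the scores are. We write $E^*(\epsilon)=\sum_ie^{r_i^*}$ for these weights.

## III. Limits and Algorithms for Classification with Feedback

### A. A Lower Bound for All Protocols

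*Theorem 1 (Converse):* For any $M$, any scores and any weights $\alpha$, every protocol with excess risk at most $\epsilon$ satisfies
$$\sum_i\alpha_i(r_i-r_i^*)\ge-C\big(\|\alpha\|_2+J^{-1/9}\big).\tag{8}$$

The theorem follows from two lemmas. The first is a standard reduction to one data point.

*Lemma 1:* Let $\Pi$ be the transcript, let $t$ be an independent uniform time index, and let $V=(\Pi,\Omega,Y^n,t)$. Write $L_i$ and $\widehat Y$ for the values at time $t$. Then $\widehat Y$ is a function of $V$, the $L_i$ are conditionally independent given $V$, and
$$h(L_i|V)\ge h(L_i|Y)-r_i.$$

*Proof:* Given $\Omega$, the data blocks that produce a given partial transcript form a Cartesian product over the sensors. The sensors' blocks are independent given $Y^n$, so they remain independent given the partial transcript as well. This proves the independence claim.

It also shows that an answer from another sensor carries no conditional information about $L_i^n$. An answer from sensor $i$ carries at most $\ln2$. By the chain rule, $I(L_i^n;\Pi|\Omega,Y^n)\le nr_i$. Finally, $h(L_i^n|\Omega,Y^n)=nh(L_i|Y)$, and $h(L_i^n|\Pi,\Omega,Y^n)\le nh(L_i|V)$ by subadditivity. ∎

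The second lemma is the main step. It does not assume Gaussianity.

*Lemma 2 (Entropy-margin inequality):* Let $L_1,\dots,L_M$ be conditionally independent given $V$, with conditional densities $q_i(\cdot|V)$ such that $\ln q_i(L_i|V)$ is integrable. Suppose that $L=\sum_iL_i$ has density at most $C_0$, and that $\mathbb Ee^{L^2/C_0}\le2$. If some function $\widehat Y\in\{\pm1\}$ of $V$ makes (1) at most $\epsilon$, then for all weights $\alpha$,
$$\sum_i\alpha_i\big[h(L_i|V)-\ln\alpha_i-g(k_i)\big]\le\mathbb E\ln|L|+C\big(\|\alpha\|_2+J^{-1/9}\big),\tag{9}$$
where $C$ depends only on $C_0$.

*Proof overview:* We write each $L_i$ as a monotone function of a log-gamma variable of shape $k_i$, and raise every shape to $k_i+1$. This change of measure costs relative entropy $\sum_i\kappa(k_i)$. If the cost is slightly below $J$, the sum still rarely crosses zero, so it moves by little more than the margin. On the other hand, Jensen's inequality bounds the movement from below in terms of the entropies alone. Appendix B gives the full proof.

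*Proof of Theorem 1:* Apply Lemma 2 to the variable $V$ of Lemma 1. The integrability condition holds because $I(L_i;V|Y)\le r_i<\infty$. A suitable $C_0$ depends only on $F$ and $p_1$. Now substitute $h(L_i|Y)=\frac12\ln(2\pi eF_i)$. ∎

*Remark 1:* Both lemmas also apply to the setting of [2]. Let the $X_i$ be iid uniform on $[0,1)$, let $Y$ be constant, and put $L_i=\pm(X_i-\frac12)/\sqrt M$. The sum has a log-concave density and variance $1/12$, so $C_0$ can be an absolute constant. With $\epsilon=0$ and uniform weights, the lemmas give $\sum_iR_i\ge\frac M2\log_2M-O(M)$. Thus, with the threshold at the mean, the sensors in [2] send an optimal number of bits up to $O(M)$.

### B. A Scalar Algorithm for Arbitrary Scores

Fix positive weights $\alpha$ and step sizes
$$\delta_i=\alpha_i(1+\sqrt{k_i})=\alpha_i+\sqrt{\alpha_i\theta}.$$
We will bound the error due to the first term in the worst case, and that due to the second by concentration. The same splitting appears in the tail bounds of [12].

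**Algorithm 1. Refinement Until the Margin Is Resolved**

1. Draw independent shared dithers $D_i$, uniform on $[0,\delta_i)$.
2. In round $0$, sensor $i$ reports the cell of the grid $D_i+\delta_i\mathbb Z$ that contains $L_i$.
3. In each round $j\ge1$, every sensor sends one bit that halves its cell.
4. After round $j\ge0$, let $\widehat L_j$ be the sum of the cell midpoints. If $|\widehat L_j|\ge\tau_j:=2^{-j}(1+\sqrt{j+1})$, stop and output $\operatorname{sgn}\widehat L_j$. Otherwise, broadcast "continue."

*Theorem 2 (Scalar achievability):* For any $M$ and any scores, Algorithm 1 disagrees with the Bayes decision with probability at most $\epsilon/2$. It uses $O(1)$ rounds on average. Sensor $i$ sends at most $(r_i^*)^+/\ln2+\Theta_i$ bits, where $\mathbb E\Theta_i^2\le C$.

*Proof:* For each fixed $j$, dithering gives
$$\widehat L_j-L=2^{-j}\sum_i\delta_i\omega_i,$$
where the $\omega_i$ are iid uniform on $[-\frac12,\frac12]$ and independent of the data. Since $|\sum_i\alpha_i\omega_i|\le\frac12$, a wrong stop in round $j$ requires
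$$-\operatorname{sgn}(L)\sum_i\sqrt{\alpha_i\theta}\,\omega_i\ge\sqrt{j+1}.$$
This is impossible if $\theta=0$. Otherwise, Hoeffding's inequality bounds its probability by $e^{-2(j+1)/\theta}\le\epsilon^{2(j+1)}$. The sum over $j$ is $\epsilon^2/(1-\epsilon^2)\le\epsilon/2$.

The density of $\widehat L_j$ is at most $(2\pi F)^{-1/2}$. Hence the algorithm continues past round $j$ with probability at most $C\tau_j$, and the number of rounds has a bounded second moment.

For round $0$, number the cells starting from the one that contains $-\nu/M$. Let $m_i=\lceil\log_2^+(\sqrt{F_i}/\delta_i)\rceil$. The sensor sends its index modulo $2^{m_i}$ in binary, and the quotient in signed unary. The quotient has magnitude at most $2+|L_i+\nu/M|/\sqrt{F_i}$, which has a bounded second moment. Finally, $g(k)=\ln(1+\sqrt k)+O(1)$ gives $\ln(\sqrt{F_i}/\delta_i)=r_i^*+O(1)$. ∎

*Corollary 1 (Arbitrary scores):* For every $M$ and $0\le\epsilon\le1/e$,
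$$E_{lin}(\epsilon)=\frac12\sum_i\log_2^+\big(Mz^2F_i\big)+O(M),\qquad E_{exp}(\epsilon)\asymp M+E^*(\epsilon).\tag{10}$$

*Proof:* For the linear model, the upper bound follows from Theorem 2 and (6) with $m=M$. For the lower bound, let $\mathcal A=\{i:Mz^2F_i>1\}$, which we may assume nonempty. Take $\alpha$ uniform on $\mathcal A$, and let $m=|\mathcal A|$. Since $m\min\{m,J\}\ge Mz^2(m/M)^2$, Theorem 1 and (6) give
$$\sum_{i\in\mathcal A}r_i\ge\frac12\sum_{i\in\mathcal A}\ln(Mz^2F_i)-m\ln\frac Mm-Cm.$$
It remains to note that $m\ln(M/m)\le M/e$.

For the exponential model, use the matched weights. Theorem 2 gives the upper bound. By Jensen's inequality,
$$\sum_ie^{r_i}=E^*\sum_i\alpha_ie^{r_i-r_i^*}\ge E^*\exp\Big(\sum_i\alpha_i(r_i-r_i^*)\Big).\tag{11}$$
Theorem 1 and the trivial bound $\sum_ie^{r_i}\ge M$ complete the proof. ∎

### C. A Block Algorithm That Attains the Lower Bound

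To remove the constant gap, we shape the quantization noise. If $\epsilon>0$, let
$$\zeta_i=\theta\big(\ln G_i-\psi(k_i+1)\big),$$
where the $G_i$ are independent unit-scale gamma variables of shapes $k_i$. If $\epsilon=0$, let the $-\zeta_i$ be independent exponential variables of means $\alpha_i$. In both cases,
$$\mathbb E\zeta_i=-\alpha_i,\quad\operatorname{Var}\zeta_i\le\alpha_i^2(1+k_i),\quad h(\zeta_i)=\ln\alpha_i+g(k_i),\quad\Pr\Big(\sum_i\zeta_i\ge0\Big)\le\epsilon.\tag{12}$$
For $\epsilon>0$, the first three statements follow from Appendix A. The last is Markov's inequality, because $\mathbb Ee^{\zeta_i/\theta}=e^{-\kappa(k_i)}$.

Let $\rho^2=1/(Mz)$ and $\eta=z^{-1/8}$. In the following algorithm, "conveys" means that the stated noisy channel is simulated exactly by a block code.

**Algorithm 2. Estimate the Margin, Then Certify Its Sign**

1. Sensor $i$ conveys $U_i=L_i+\rho Z_i$, with independent standard Gaussian $Z_i$. Put $\widehat L=\sum_iU_i$ and $s=\operatorname{sgn}\widehat L$.
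2. Call the data point *active* if $z^{-1/4}\le|\widehat L|\le z^{1/4}$. For an active point, broadcast $s$ and the largest integer power $b$ of $1+\eta$ that is at most $|\widehat L|/(1+\eta)^2$. Sensor $i$ conveys $W_i=sL_i+b\zeta_i$. If $\sum_iW_i\ge0$, output $s$.
3. Run Algorithm 1 on every data point that is still undecided.

*Theorem 3 (Sharp achievability):* Suppose that the scores and the weights are $B$-balanced. There is a protocol that disagrees with the Bayes decision with probability at most $\epsilon$ and has
$$r_i\le r_i^*+Cz^{-1/9}\quad\text{for every }i.$$
It broadcasts $O(\ln(1+z))$ feedback bits per data point on average.

The proof is in Appendix C. As $z\to\infty$, the vector $r^*$ is therefore achievable up to $o(1)$. By Theorem 1, it also lies within $o(1)$ of minimizing $\sum_i\alpha_ir_i$.

*Corollary 2 (Energy-risk tradeoffs):* Suppose that the scores are $B$-balanced and $z\to\infty$. Put $\bar F=M(\prod_iF_i)^{1/M}$. Let $k$ solve $\kappa(k)=J/M$, with $k=0$ if $\epsilon=0$. Then
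$$\frac{E_{lin}(\epsilon)}M=\frac12\log_2\frac{2\pi eM\bar F}{\gamma^2}-\frac{g(k)}{\ln2}+o(1),\qquad E_{exp}(\epsilon)\sim E^*(\epsilon).\tag{13}$$

(a) If also $J/M\to0$, then
$$\ln\frac1\epsilon\sim\frac{\gamma^2}{2\bar F}\,4^{E_{lin}(\epsilon)/M}\sim\frac{\gamma^2\,E_{exp}(\epsilon)^2}{2\big(\sum_iF_i^{1/3}\big)^3}.$$

(b) If also $J/M\to\infty$, and in particular if $\epsilon=0$, then
$$E_{lin}(\epsilon)=\frac M2\log_2\frac{2\pi M\bar F}{e\gamma^2}+o(M),\qquad E_{exp}(\epsilon)\sim\frac{\sqrt{2\pi/e}}\gamma\Big(\sum_iF_i^{1/4}\Big)^2.$$

*Proof:* For $E_{lin}$, apply Theorems 1 and 3 with uniform weights. For $E_{exp}$, apply them with the matched weights and use (11). In both cases $\|\alpha\|_2\le\sqrt{B/M}\to0$.

In case (a), all $k_i\to\infty$ uniformly. By (4), $\theta\sim1/(2J)$ and
$$e^{r_i^*}\sim\gamma^{-1}\sqrt{2JF_i/\alpha_i}.$$
The matched weights thus satisfy $\alpha_i\sim F_i^{1/3}/\sum_jF_j^{1/3}$.

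In case (b), all $k_i\to0$ uniformly, so
$$e^{r_i^*}\sim\sqrt{2\pi F_i/e}\,/(\gamma\alpha_i).$$
The matched weights now satisfy $\alpha_i\sim F_i^{1/4}/\sum_jF_j^{1/4}$. Substituting the uniform and matched weights gives the stated formulas. ∎

*Remark 2:* Lemma 2 of [1] gives an active sensor energy proportional to $[F_i(1+F_i/4)]^{1/3}$. For the weak sensors considered here, this agrees with case (a). Near zero error, a sensor's report serves as a guaranteed bound on its observation. Imprecisions then add linearly instead of in quadrature, and the cube root becomes a fourth root.

### D. A Benchmark Without Feedback

A protocol has *no feedback* if the questions answered by each sensor depend only on $\Omega$ and that sensor's earlier answers. The following bound, proved in Appendix D, shows that the gains above require feedback.

*Proposition 1:* Suppose that $M\ge2$ and the scores are $B$-balanced. Without feedback, excess risk at most $\epsilon>0$ requires
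$$\sum_iR_i\ge\frac M2\log_2\frac1\epsilon-CM,\qquad\sum_i2^{R_i}\ge\frac{cM}{\sqrt\epsilon}.$$
In particular, no finite energy attains the Bayes risk.

## IV. Numerical Illustration

Suppose that the scores are balanced, $M\to\infty$, and $\ln(1/\epsilon)/M\to\kappa(k)$. By (13), the additional energy per sensor needed to pass from excess risk $\epsilon$ to zero tends to $(g(k)-1)/\ln2$ in the linear model. This limit depends on neither the scores nor the prior. The table evaluates it, and is not a simulation at finite $M$.

| Noise shape $k$ | 10 | 5 | 2 | 1 | 1/2 | 1/10 |
|---|---|---|---|---|---|---|
| $\ln(1/\epsilon)/M$ | 0.049 | 0.097 | 0.230 | 0.423 | 0.730 | 1.879 |
| Additional bits per sensor | 2.29 | 1.81 | 1.22 | 0.83 | 0.52 | 0.13 |

For example, once the excess risk is about $e^{-M/10}$, fewer than two more bits per sensor eliminate it.

## V. Discussions and Conclusions

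With feedback, the fusion center can spend its bits on the data points that lie near the decision boundary. For comparable sensors, this replaces $\log(1/\epsilon)$ in the energy by $\log\log(1/\epsilon)$, up to a finite cap. In the sharp limit, the distribution of the margin enters only through its geometric mean.

Corollary 2 needs balanced scores and $z\to\infty$, and the error term that we prove decays slowly. For fixed $\epsilon$, or for very unequal scores, we have only Corollary 1, whose $O(M)$ term can then dominate. The exact tradeoff in those regimes remains open. Our constants depend on $F$, so we make no claim when the total score grows with $M$.

We also charge the exponential model on the average rate. Charging each conversion exponentially in its own length would penalize the rare long conversions, and is a different problem. Conditionally correlated sensors and unknown parameters are further natural directions.

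## Appendix A
## Special Functions and Matched Weights

Comparing $\psi'(k+1)=\sum_{j\ge1}(k+j)^{-2}$ with integrals gives
$$\frac1{k+1}\le\psi'(k+1)\le\frac1{k+1/2}.$$
Differentiation gives $g'(k)=-k\kappa'(k)=1-k\psi'(k+1)$, and (2) follows. Stirling's expansion gives (4). Integrating the bounds on $-\kappa'$ from $k$ to $\infty$ gives the last two inequalities in (3). The first follows from $\ln(1+x)\ge x/(1+x)$.

The logarithm of a gamma variable of shape $k$ has density
$$f_k(x)=e^{kx-e^x}/\Gamma(k).$$
Its mean is $\psi(k)$, its variance is $\psi'(k)\le k^{-2}+k^{-1}$, and its entropy is $g(k)-\ln k$.

For $\epsilon=0$, the weights $\alpha_i\propto F_i^{1/4}$ are matched. For $\epsilon>0$, let $u(k)=k^{-2}e^{g(k)}$. By (2), $d\ln u/d\ln k\in[-2,-1]$, so $u$ is a decreasing bijection of $(0,\infty)$. Put $k_i=u^{-1}(\lambda\sqrt{F_i})$, and choose $\lambda$ by continuity so that $\sum_i\kappa(k_i)=J$. Set $\theta=(\sum_i1/k_i)^{-1}$ and $\alpha_i=\theta/k_i$. Then
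$$e^{r_i^*}/\alpha_i\propto\sqrt{F_i}/u(k_i)=1/\lambda,$$
so these weights are matched. The derivative bound also gives $|\ln(\alpha_i/\alpha_j)|\le\frac12|\ln(F_i/F_j)|$.

## Appendix B
## Proof of Lemma 2

It suffices to treat $J<\infty$. The case $\epsilon=0$ follows by letting $J\to\infty$, since then $\theta\to0$. Put
$$K=J/(1+J^{-1/4}).$$
In Steps 1–3, $\theta$ and $k_i$ are defined with $K$ in place of $J$.

*Step 1: Transport.* For $\alpha_i>0$, let $\xi_i'$ have density $f_{k_i+1}$ and let $\mathcal E_i$ be standard exponential. Take all of these independent of one another and of $V$. Put $\xi_i=\xi_i'-\mathcal E_i/k_i$. By the beta-gamma identity, $\xi_i$ has density $f_{k_i}$. Moreover,
$$\Pr(\xi_i\le x<\xi_i')=\int_x^\infty f_{k_i+1}(y)e^{-k_i(y-x)}\,dy=\frac{f_{k_i}(x)}{k_i}.\tag{14}$$
For $\alpha_i=0$, let $\xi_i=\xi_i'$ be an independent standard Gaussian.

Let $T_i$, which depends on $V$, be the nondecreasing map taking the law of $\xi_i$ to the conditional law of $-\widehat YL_i$. Define
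$$S=\sum_iT_i(\xi_i),\qquad S'=\sum_iT_i(\xi_i').$$
By conditional independence, $S$ has the law of $-\widehat YL$.

Fix $i$ with $\alpha_i>0$. Differentiating the identity between distribution functions gives
$$f_{k_i}(x)=q_i(-\widehat YT_i(x)|V)\,T_i'(x)$$
almost everywhere. This is valid because $T_i$ is monotone and $T_i(\xi_i)$ has a conditional density. Hence $\ln T_i'(\xi_i)$ is integrable, and
$$\mathbb E\ln T_i'(\xi_i)=h(L_i|V)-g(k_i)+\ln k_i.\tag{15}$$

The intervals $[\xi_i,\xi_i']$ have total length $A/\theta$, where $A=\sum_i\alpha_i\mathcal E_i$ has mean $1$ and variance $\|\alpha\|_2^2$. Monotonicity gives $\sum_i\int_{\xi_i}^{\xi_i'}T_i'\le S'-S$. Jensen's inequality on the disjoint union of these intervals then gives
$$\theta\sum_i\int_{\xi_i}^{\xi_i'}\ln T_i'(x)\,dx\le A\ln\frac{\theta(S'-S)}A.$$
By (14) and Fubini's theorem, the left side has expectation $\sum_i\alpha_i\mathbb E\ln T_i'(\xi_i)$. We substitute (15), cancel $\ln\theta$, and use $\mathbb E[A\ln A]\ge0$ to obtain
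$$\sum_i\alpha_i\big[h(L_i|V)-\ln\alpha_i-g(k_i)\big]\le\mathbb E\big[A\ln(S'-S)\big].\tag{16}$$

*Step 2: The shifted sum rarely crosses zero.* The log-likelihood ratio of the law of $(V,\xi')$ to that of $(V,\xi)$, evaluated at $\xi'$, is
$$\sum_{i:\alpha_i>0}(\xi_i'-\ln k_i).$$
It has mean $K$. Its variance is $\sum_i\psi'(k_i+1)\le2K$, by (3). Thus, by Chebyshev's inequality, for all $\beta,v>0$,
$$\Pr(S'>\beta)\le e^{K+v}\Pr(S>\beta)+2K/v^2.$$
Take $\beta=1/J$ and $v=J^{3/4}/4$. The bound on (1) gives $\Pr(S>\beta)\le\epsilon/\tanh(\beta/2)\le3Je^{-J}$. Also $J-K\ge J^{3/4}/2$. Therefore
$$\Pr(S'>\beta)\le CJ^{-1/2}.\tag{17}$$
The relative entropy between the two laws is $K$. The Donsker–Varadhan inequality therefore gives
$$\mathbb ES'^2\le C_0\big(K+\ln\mathbb Ee^{S^2/C_0}\big)\le CJ.\tag{18}$$

*Step 3: Comparison with the margin.* Let $\Delta=\ln(1+(S')^+/|S|)$, so that $\ln(S'-S)\le\ln|S|+\Delta$. The hypotheses on $L$ give $\mathbb E\ln^2|L|\le C$. By Cauchy–Schwarz,
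$$\mathbb E[A\ln(S'-S)]\le\mathbb E\ln|L|+C\|\alpha\|_2+\sqrt{2\,\mathbb E\Delta^2}.\tag{19}$$

Since $L$ has a bounded density,
$$\mathbb E[\Delta^2;S'\le\beta]\le2C_0\int_0^\infty\ln^2(1+\beta/x)\,dx\le C/J.$$
Next, $\Delta\le\ln(1+|S'|)+\ln(1+1/|S|)$. The concavity of $\ln^4(e^3+x)$ on $x\ge0$, together with (18), gives $\mathbb E\Delta^4\le C\ln^4(1+J)$. By (17) and Cauchy–Schwarz,
$$\mathbb E[\Delta^2;S'>\beta]\le CJ^{-1/4}\ln^2(1+J).$$
The last term of (19) is therefore at most $CJ^{-1/9}$.

*Step 4: From $K$ back to $J$.* Regard $\Phi=\sum_i\alpha_ig(\theta/\alpha_i)$ as a function of $x=\sum_i\kappa(\theta/\alpha_i)$. By (2), $d\Phi/dx=-\theta\ge-1/x$. Hence
$$\Phi(K)\le\Phi(J)+\ln(J/K)\le\Phi(J)+J^{-1/4}.$$
Together with (16) and (19), this proves (9). ∎

## Appendix C
## Proof of Theorem 3

For bounded $z$, Theorem 2 and (7) suffice. We therefore assume that $z$ is large, and analyze Algorithm 2.

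*Channel simulation.* We use the conditional form of the strong functional representation lemma [11, Theorem 1, (2), and Section III]. Suppose that an encoder knows $X$, and that both encoder and decoder know $U$. With shared randomness, the decoder can generate $W$ with exactly a prescribed law $P_{W|X,U}$. The message is prefix-free, with expected length at most $I+\log_2(I+1)+5$ bits, where $I=I(X;W|U)$ in bits is finite.

Apply this to blocks of $n$ data points, with independent shared randomness for each sensor and stage. Let $\phi$ be the Stage 2 broadcast for a data point. Take $W_i=0$ when the point is inactive. As $n\to\infty$, the first two stages cost sensor $i$
$$I(L_i;U_i)+I(L_i;W_i|U_i,\phi)+o(1)\tag{20}$$
nats per data point. We fix $n$ so that the last term is at most $1/z$.

*Error probability.* We have $\widehat L-L\sim\mathcal N(0,1/z)$. An active point has $sL<0$ only if $|\widehat L-L|>z^{-1/4}$, an event of probability at most $z^{-1/2}\le\frac12$. Such a point is decided in Stage 2 only if $\sum_i\zeta_i\ge0$. By (12), Stage 2 therefore errs with probability at most $\epsilon/2$. By Theorem 2, so does Stage 3.

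*Probability of reaching Stage 3.* The variable $\widehat L$ has a bounded density and a bounded second moment. The probability $p_a$ of being active is thus $1-O(z^{-1/4})$.

By Chebyshev's inequality, $|\widehat L-L|\le\eta z^{-1/4}/2$ except with probability $4z^{-1/4}$. For an active point on this event,
$$sL\ge(1-\eta/2)|\widehat L|\ge(1+\eta)b.$$
Stage 2 then fails to decide only if $\sum_i\zeta_i<-1-\eta$. By (7) and (12), this sum has mean $-1$, and
$$\operatorname{Var}\zeta_i\le C/(Mz^2).\tag{21}$$
The failure probability is therefore $O(z^{-2}\eta^{-2})$. Altogether, Stage 3 is reached with probability $O(z^{-1/4})$.

By Theorem 2 and (7), the number of bits that sensor $i$ sends in Algorithm 1 has second moment $O(\ln^2z)$. By Cauchy–Schwarz, Stage 3 costs $O(z^{-1/8}\ln z)$ per sensor.

*Cost of Stage 1.* We have $\operatorname{Var}L_i\le F_i(1+F_i/4)$, $F_i=O(1/z^2)$, and $F_i/\rho^2\asymp z$. The Gaussian maximum-entropy bound gives
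$$I(L_i;U_i)\le\tfrac12\ln(F_i/\rho^2)+O(1/z).\tag{22}$$

*Cost of Stage 2.* For an active point,
$$W_i-sU_i+b\alpha_i=b(\zeta_i+\alpha_i)-s\rho Z_i.$$
By (21) and $b\le z^{1/4}$, the second moment of this variable, given that the point is active, is at most $\rho^2(1/p_a+Cz^{-1/2})$. Applying the maximum-entropy bound again,
$$I(L_i;W_i|U_i,\phi)\le p_a\Big[\tfrac12\ln(2\pi e\rho^2)-h(\zeta_i)\Big]-\mathbb E[\ln b;\text{active}]+O(z^{-1/4}).\tag{23}$$
By (7) and (12), the bracket equals $\frac12\ln z+O(1)$. Replacing $p_a$ by $1$ thus changes (23) by $O(z^{-1/4}\ln z)$.

On active points, $\ln b\ge\ln|\widehat L|-3\eta$. Since $\mathbb E\ln^2|\widehat L|\le C$, Cauchy–Schwarz gives
$$\mathbb E[\ln b;\text{active}]\ge\mathbb E\ln|\widehat L|-O(z^{-1/8}).$$
The variables $\widehat L$ and $L$ are Gaussian mixtures that differ only in their component variances, $F+1/z$ and $F$. The mean log-magnitude of a Gaussian is smooth in its positive variance, so $\mathbb E\ln|\widehat L|=\ln\gamma+O(1/z)$.

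Adding the three stages, we obtain
$$r_i\le\tfrac12\ln(2\pi eF_i)-h(\zeta_i)-\ln\gamma+O(z^{-1/8}\ln z)\le r_i^*+Cz^{-1/9}.$$

Finally, $\phi$ takes $O(\eta^{-1}\ln z)$ values, and the remaining feedback is $O(1)$ bits per data point on average. ∎

## Appendix D
## Proof of Proposition 1

Let $\mathcal A$ contain the $m=\lfloor M/2\rfloor$ sensors with the smallest rates. Define $V$ as in Lemma 1, using only their answers. Put $S=\sum_{i\in\mathcal A}L_i$ and $Q=L-S$.

Given $V$, the other sensors' data are independent of $S$, and $Q$ is Gaussian with bounded mean and variance in $[F/(2B),F]$. Let $S'$ be a copy of $S$ drawn independently given $V$. Then $(\widehat Y,S'+Q)$ and $(\widehat Y,S+Q)$ have the same law.

Put $D=S-S'$ and $d=\min\{|D|,1\}$. Suppose that $-Q$ lies in the middle third of the interval of length $d$ that extends from $S'$ toward $S$. Then $S+Q$ and $S'+Q$ have opposite signs and magnitudes at least $d/3$, and $\widehat Y$ disagrees with one of them. The conditional density of $-Q$ on that interval is at least $ce^{-CS'^2}$. Hence (1) gives
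$$\mathbb E\big[d^2e^{-CS'^2}\big]\le C\epsilon.$$
We also have
$$1+D^2/\epsilon\le(1+D^2)\,e^{CS'^2}\big(1+d^2e^{-CS'^2}/\epsilon\big).$$
Taking logarithms and applying Jensen's inequality gives $\mathbb E\ln(1+D^2/\epsilon)\le C$. Comparison with the Cauchy density of scale $\sqrt\epsilon$ now yields
$$h(S|V)=h(D|V,S')\le\tfrac12\ln\epsilon+C.$$

On the other hand, the entropy power inequality [13], the arithmetic-geometric mean inequality, and Lemma 1 give
$$h(S|V)\ge\tfrac12\ln m+\frac1m\sum_{i\in\mathcal A}\Big[\tfrac12\ln(2\pi eF_i)-r_i\Big].$$
Since $mF_i\asymp1$, the average of $r_i$ over $\mathcal A$ is at least $\frac12\ln(1/\epsilon)-C$. By the choice of $\mathcal A$, so is the average over all sensors. The bound for the exponential model follows by convexity. ∎
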